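# Precision Replaces Coverage: One Rollout Batch Suffices to Distill a Smooth Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether least-squares policy distillation needs fresh rollouts at all. Guarantees for learning from stale student data depend on a sequence-level coverage coefficient, which is typically exponential in the response length $T$. We prove that this dependence disappears for fixed-depth softmax transformers with bounded weights and analytic activations, provided the teacher's log-probabilities are precise enough. Least squares over a realizable class $\Pi$, run once on $\mathrm{poly}(1/\epsilon)\log|\Pi|$ rollouts of the initial student, recovers the teacher's log-probabilities to accuracy $\epsilon$ uniformly over **all** responses. It needs $O(\log T\log(1/\epsilon))$ bits per label. This precision is optimal in order. For constant sequence-level reverse KL, $C\log^2T$ bits allow polynomially many rollouts, whereas with $c\log^2T$ bits every one-batch method needs $e^{\Omega(\sqrt T)}$. Under unit label noise the one-batch complexity is $T^{\Theta(\log T)}$. A single ReLU unit raises it to $e^{\Omega(\sqrt T)}$ even with exact labels. The main tool is a quantitative unique continuation theorem for deep causal transformers on discrete token sequences.

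## 1 Introduction

On-policy distillation (OPD) trains a student on its own responses, using the teacher's log-probabilities as supervision (Agarwal et al., 2024). Responses are regenerated as training proceeds, because accuracy on the prefixes of an old student need not carry over to the prefixes of a new one (Ross et al., 2011).

Li et al. (2026) give evidence that much of this regeneration is unnecessary. Their Least Square Policy Distillation (LSPD) regresses student log-probabilities on teacher log-probabilities. With a replay buffer, it saturates after about ten rollout batches. Their theorem, however, concerns an optimistic variant that changes its policy after every rollout, and it depends on an eluder-type complexity. It leaves open why old data are so useful.

A change of measure cannot explain this. If the student emits fair bits and the teacher emits bits that equal one with probability $0.6$, their $\chi^2$ divergence is $1.04^T-1$. The student therefore almost never visits a long prefix that is typical for the teacher. For general policy classes, such a mismatch is a real obstruction (Yao et al., 2026).

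We show that smooth transformers avoid this obstruction. Their behavior on unvisited prefixes is recorded in the low-order bits of their log-probabilities on visited ones. We make three contributions.

- **Unique continuation for transformers.** Two smooth transformers that agree to high precision on most samples of a stable sampler agree approximately on every response (Theorem 1). The sampler may be any other smooth transformer, or uniformly random tokens.

- **Distillation from one stale batch.** Plain least squares on sampled-token log-probabilities recovers the teacher uniformly, without optimism, importance weights, or sequence-level coverage (Theorem 2). This controls both KL directions and Pass@$k$ for all $k$ simultaneously.

- **A sharp precision threshold.** Lower bounds against every one-batch method show that the required precision and the cost of noise are optimal up to constants in the exponent. They also show that Lipschitz continuity cannot replace analyticity (Theorem 3).

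**Table 1: Rollouts in one batch needed for sequence-level reverse KL at most $0.1$.** Upper bounds carry a factor $\log|\Pi|$. The lower-bound classes have $\log|\Pi|=O(T)$.

| Network | Teacher labels | Rollouts |
|---|---|---|
| Smooth | error at most $e^{-C\log^2T}$ | $\mathrm{poly}(T)$ |
| Smooth | error at most $e^{-c\log^2T}$ | $e^{\Omega(\sqrt T)}$ |
| Smooth | unit Gaussian noise | $T^{\Theta(\log T)}$ |
| One ReLU unit | exact | $e^{\Omega(\sqrt T)}$ |

## 2 Related Works

Our results connect the theory of policy distillation with extrapolation by analyticity.

**Theory of Policy Distillation.** The least-squares objective, its use with replay, and the sub-Gaussian feedback model come from Li et al. (2026). Liu et al. (2026) obtain minimax reverse-KL rates, including under misspecification, from adaptively chosen students or from teacher-generated trajectories. Sriraman et al. (2026) and Zhang et al. (2026) identify teacher noise and non-realizability as reasons for online interaction.

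The closest result is that of Yao et al. (2026), who analyze one round of distillation on an old student's rollouts. Their bound involves the $\chi^2$ divergence between prefix distributions, and they show that this term is necessary for general policies. To our knowledge, ours is the first one-batch guarantee for deep transformers that stays polynomial when this divergence is exponential.

**Extrapolation and Regularity of Transformers.** Kalavasis et al. (2024) prove transfer without bounded density ratios for low-degree polynomials, and they observe that ReLU networks behave differently. That work is the closest in spirit to ours. Its Boolean theorem concerns the uniform distribution conditioned on a large set, whereas our buffer and target can be almost mutually singular. A Gevrey-class analysis (arXiv:2504.12991) bounds the error of a transformer in terms of the Wasserstein size of the shift. Our bound does not depend on the size of the shift.

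We borrow three further ideas. Hahn (2020) showed that one token has small influence under soft attention. Viewing attention as a map on weighted tokens is standard (Castin et al., 2024; Furuya et al., 2026). Propagating smallness by the three-circles theorem is classical (see Trefethen, 2020), and Moitra and Saks (2013) used it in a discrete recovery problem.

## 3 Preliminaries

A query $\mathbf q\sim\mathcal D$ is followed by a response $\mathbf y\in\mathcal Y^T$, where $|\mathcal Y|=A$ and $T\ge3$. We write $\mathbf x_{<t}=(\mathbf q,\mathbf y_{<t})$. An end-of-sequence symbol is treated as an ordinary token. Vector norms are Euclidean and logarithms are natural.

**Smooth Transformers.** Let $W\ge1$. A real map $f(z_1,\dots,z_j)$ of vector arguments is *$W$-regular* if it extends holomorphically to the tube $\max_i\|\mathrm{Im}\,z_i\|<1/W$ and there satisfies
$$\|f(z)-f(z')\|\le W\max_i\|z_i-z_i'\|.$$
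It is *bounded* if also $\|f\|\le W$ on the tube.

**Definition 1.** An *$(L,w,W)$-smooth transformer* starts from embeddings $h_i^0$, each an arbitrary function of the position $i$ and its token. For $l=1,\dots,L$, writing $h=h^{l-1}$, it computes
$$
\mathbf a_i=\sum_\nu\omega_\nu\frac{\sum_{j\le i}e^{\mathsf s_\nu(h_i,h_j)}\,\mathsf v_\nu(h_j)}{\sum_{j\le i}e^{\mathsf s_\nu(h_i,h_j)}},
\qquad
h_i^{l}=\Phi(\mathbf a_i,h_i,h_{i-1},\dots,h_{i-w}).
$$
Here $\sum_\nu|\omega_\nu|\le1$, and missing positions are set to zero. The next token is drawn with probability proportional to $\exp\mathsf u_y(h^L_{\rm last})$. The maps $\mathsf s_\nu,\mathsf v_\nu,\mathsf u_y$ are bounded and $W$-regular, and $\Phi$ is $W$-regular. All maps may depend on the layer and on the positions involved.

The width, the number of heads, and the positional embeddings are unrestricted. The case $w=0$ includes decoders built from RMSNorm, rotary softmax attention, and SwiGLU or GELU blocks with bounded weights (Appendix A.1). Taking $w>0$ adds local layers, such as short convolutions.

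Every next-token log-probability lies within $2W$ of $-\log A$. Any two of them therefore differ by at most $4W$.

**Stable Samplers.** The policies that fill the buffer need not be analytic.

**Definition 2.** A policy $\mu$ is *$\Lambda$-stable* if all its next-token probabilities are at least $e^{-\Lambda}$ and, for every query and all responses $\mathbf y,\mathbf y'$ that differ in $j$ positions,
$$
\sum_{t=1}^T\max_{v\in\mathcal Y}\left|\log\frac{\mu(v|\mathbf q,\mathbf y_{<t})}{\mu(v|\mathbf q,\mathbf y'_{<t})}\right|^2\le\Lambda j .
$$

Uniform tokens and fixed $n$-gram models with positive probabilities are stable. Every smooth transformer is also stable, with $\Lambda$ independent of $T$ (Lemma 2).

## 4 Methodology and Analysis

### 4.1 Least Squares on a Stale Buffer

We study the quadratic part of the LSPD objective, with no entropy bonus.

> **Algorithm 1: Least-squares distillation from a buffer.**
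> 1. For $i=1,\dots,n$, draw $\mathbf q_i\sim\mathcal D$ and $\mathbf y_i\sim\mu_i(\cdot|\mathbf q_i)$.
> 2. Record the teacher's label $\ell_{i,t}$ for each sampled token.
> 3. Return
> $$\widehat\pi\in\arg\min_{\pi\in\Pi}\sum_{i=1}^n\sum_{t=1}^T\big(\log\pi(y_{i,t}|\mathbf x_{i,<t})-\ell_{i,t}\big)^2 .$$

The main case takes every $\mu_i$ to be the initial student, so there is one rollout batch. We also allow $\mu_i$ to depend on earlier rollouts, which covers replay buffers of any age.

### 4.2 Analytic Continuation in Place of Coverage

For a query $\mathbf q$ and policies $\pi,\pi'$, define the largest disagreement along a response by
$$
\Delta(\mathbf y)=\max_{t\le T}\big|\log\pi(y_t|\mathbf x_{<t})-\log\pi'(y_t|\mathbf x_{<t})\big| .
$$

**Theorem 1 (Unique continuation).** There are $C_0\ge1$ and $c_0\in(0,1]$, depending only on $(L,w,W,\Lambda)$, with the following property. For any two $(L,w,W)$-smooth transformers, any query, any $\Lambda$-stable $\mu$, and any $\tau\in(0,1)$,
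$$
\max_{\mathbf y\in\mathcal Y^T}\Delta(\mathbf y)\ \le\ C_0\Big(\Pr_{\mathbf y\sim\mu(\cdot|\mathbf q)}\big[\Delta(\mathbf y)>\tau\big]+\tau^{1/\log T}\Big)^{c_0}.
$$

To see the idea, take a sampled prefix and an arbitrary target prefix. Replace each sampled token by the target token with probability $z$, and let $P(z)$ be the expected difference of log-probabilities. We want to bound $P(1)$.

The $j$-th Taylor coefficient of $P$ at zero involves only $j$ edits of the sample. Such edited prefixes are covered at cost $e^{O(j)}$, and label errors accumulate by a factor $T^{O(j)}$. We prove that $P$ is bounded on a complex neighborhood of $[0,1]$ whose width does not depend on $T$. Hence its first $O(\log(1/\epsilon))$ coefficients control $P(1)$ to accuracy $\epsilon$.

Uniform approximation by a low-degree polynomial does not give this conclusion directly, because the approximation error would also be multiplied by $T^{O(j)}$.

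## 5 Theoretical Analysis

All proofs are in Appendix A. We measure error by the worst prefix and token for each query:
$$
\mathrm{Err}(\pi)=\mathbb E_{\mathbf q\sim\mathcal D}\ \max_{\mathbf y\in\mathcal Y^T,\ t\le T}\big|\log\pi(y_t|\mathbf x_{<t})-\log\pi^*(y_t|\mathbf x_{<t})\big| .
$$

**Assumption 1.** The class $\Pi$ is a finite set of $(L,w,W)$-smooth transformers containing $\pi^*$. Each $\mu_i$ is $\Lambda$-stable and is chosen before $\mathbf q_i$ is drawn. The labels are
$$\ell_{i,t}=\log\pi^*(y_{i,t}|\mathbf x_{i,<t})+b_{i,t}+\xi_{i,t}.$$
The errors $b_{i,t}\in[-\delta,\delta]$ are arbitrary. Given the past and $y_{i,t}$, the noise $\xi_{i,t}$ is centered and $\sigma$-sub-Gaussian.

The term $b_{i,t}$ covers rounding, and also a teacher that is only uniformly close to $\Pi$. We say that the labels have $\log_2(1/\delta)$ bits of precision.

**Theorem 2 (One batch suffices).** There is $C=C(L,w,W,\Lambda)$ such that the following holds under Assumption 1. Let $\epsilon\in(0,1/2]$ and $\alpha\in(0,1)$. If
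$$
\delta\le T^{-C\log(1/\epsilon)}
\qquad\text{and}\qquad
n\ge\Big(\epsilon^{-C}+\sigma^2\,T^{C\log(1/\epsilon)}\Big)\log\frac{2|\Pi|}{\alpha},
$$
then $\mathrm{Err}(\widehat\pi)\le\epsilon$ with probability at least $1-\alpha$.

A teacher's forward pass is deterministic, so the main case is $\sigma=0$. The number of rollouts then depends on $T$ only through $\log|\Pi|$.

**Corollary 1 (KL and Pass@$k$).** Apply Theorem 2 with $\epsilon/T$ in place of $\epsilon$. Then both sequence-level KL divergences between $\widehat\pi$ and $\pi^*$, averaged over queries, are at most $\epsilon$. For every verifier and every $k\ge1$, their Pass@$k$ values differ by at most $\epsilon$.

**Corollary 2 (Distillation from random tokens).** Let the only training query be the begin-of-sequence symbol, and let every $\mu_i$ emit uniform tokens. Under the conditions of Theorem 2, with probability at least $1-\alpha$, the error is at most $\epsilon$ at every token of every string in $\mathcal Y^T$. This includes every query–response pair over $\mathcal Y$ of total length at most $T$.

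For the converse, a *one-batch learner* chooses $n$ responses in any way before seeing feedback. It then receives labels for all tokens at all of their prefixes, and it may output any policy.

**Theorem 3 (Precision and smoothness are necessary).** There is an absolute constant $W$ such that the following holds for all large $T$ and all integers $1\le k\le(\log T)/22$. There is a class of $2^{T+1}$ binary $(1,0,W)$-smooth transformers, with a single query, for which no one-batch learner with $n\le e^{\sqrt T/4}$ can guarantee either
$$
\mathrm{Err}(\widehat\pi)<42^{-k}/4\qquad\text{or}\qquad D_{\rm KL}(\widehat\pi\,\|\,\pi^*)<0.4
$$
with probability $2/3$ for every teacher in the class. Each of the two guarantees is impossible in each of the following cases.

- **(a)** There is no noise, and the label errors are adversarial with $\delta=2T^{-k/4}$.
- **(b)** We have $\delta=0$, the noise is independent standard Gaussian, and $n\le T^{k/2-1}/100$.
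- **(c)** The labels are exact, and the class is modified to allow one ReLU unit in $\Phi$.

**Remark 1 (Sharpness).** Taking $k=\lfloor(\log T)/22\rfloor$ and comparing with Corollary 1 gives Table 1. Now take $k$ of order $\log(1/\epsilon)$, for small $\epsilon\ge T^{-1/6}$. Then both factors $T^{\pm C\log(1/\epsilon)}$ in Theorem 2 are necessary up to the value of $C$.

**Remark 2 (Scope).** The results concern a fixed depth and weight bound as $T$ grows. For $w=0$, our exponent $C$ is doubly exponential in $LW$, so we do not claim that present floating-point formats reach the threshold. We assume exact minimization and a capacity gap of at most $\delta$. In particular, we do not claim that one batch suffices for a student much smaller than its teacher.

## 6 Conclusion

For smooth transformers, precise teacher log-probabilities can take the place of sequence-level coverage. One stale batch determines the teacher on responses that the student has essentially no chance of generating. The precision needed for this is $\Theta(\log^2T)$ bits. Within this class, the statistical case for fresh rollouts therefore rests on coarse labels, noise, or a capacity gap. Distribution shift alone does not force a superpolynomial cost.

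## Appendix A. Theoretical Analysis and Proofs

We first extend a transformer to complex mixtures of tokens. We use this extension to bound interactions of every order, and then compare sampled prefixes with their edits.

### A.1 Setup and Standard Blocks

**Standard blocks are regular.** Absorb the gain and the width factor of RMSNorm into the adjacent weights, so that $\mathrm{RMS}(z)=z/\sqrt{\epsilon_0+z^\top z}$ with $\epsilon_0>0$. If $\|\mathrm{Im}\,z\|^2<\epsilon_0/2$, then
$$\mathrm{Re}(\epsilon_0+z^\top z)>\epsilon_0/2+\|\mathrm{Re}\,z\|^2\ge\|z\|^2 .$$
So RMS is holomorphic on this tube and has norm at most one there. By Cauchy's estimate it is Lipschitz on the tube of half the radius. Since it is real on real inputs, its imaginary part is $O(\|\mathrm{Im}\,z\|)$.

The remaining operations are bounded linear maps, rotations, inner products, coordinatewise products, and coordinatewise SiLU or GELU. These are holomorphic, bounded, and Lipschitz on bounded inputs with small imaginary part. A sum of heads with value and output matrices $V_\nu,O_\nu$ has the required form with $\omega_\nu\propto\|O_\nu V_\nu\|$. Thus $W$ depends only on $\epsilon_0$, the operator norms of the weights, and $\sum_\nu\|O_\nu V_\nu\|$.

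**Notation.** Fix the query, and relabel positions so that it ends at position $0$. Let $n_i$ be the number of positions up to $i$, so that $n_i\ge i$. Put $R=Lw$.

For $x,x'\in\mathcal Y^m$ and $U\subseteq[m]$, let $x^U$ be $x$ with its tokens in $U$ replaced by those of $x'$. Call $S\subseteq[m]$ *separated* if distinct elements of $S$ differ by more than $R$. For $\zeta\in\mathbb C^S$, define
$$
e_i(\zeta)=i^{-2/3}\sum_{s\in S,\,s\le i}s^{-1/3}|\zeta_s|\quad(i\ge1),
\qquad
\|\zeta\|_*=\max_{i\le m}e_i(\zeta),
$$
with $e_i=0$ for $i\le0$. Then
$$
\frac1{n_i}\sum_{s\le i}|\zeta_s|\le e_i,\qquad
\frac1{n_i}\sum_{j\le i}e_j\le3e_i,\qquad
e_j\le(w+1)e_i\quad(i-w\le j\le i).\tag{1}
$$
The middle inequality uses $\sum_{j=1}^ij^{-2/3}\le3i^{1/3}$.

### A.2 Complex Token Mixtures

**Lemma 1 (Holomorphic extension).** There are $r\in(0,1]$ and $K\ge1$, depending only on $(L,w,W)$, with the following property. Let $\pi$ be a smooth transformer, let $v\in\mathcal Y$, and let $S\subseteq[m-R-1]$ be separated. Then there is a holomorphic function $G$ on
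$$\{\lambda+\zeta:\ \lambda\in[0,1]^S,\ \|\zeta\|_*<r\}$$
such that, for all such $\lambda,\zeta$ and all $U\subseteq S$,

1. $G(\mathbf 1_U)=\log\pi(v|\mathbf q,x^U)$;
2. $|G(\lambda)+\log A|\le2W$;
3. $|G(\lambda+\zeta)-G(\lambda)|\le Ke_m(\zeta)\le1$.

*Proof.* **Construction.** At layer $l$, call position $i$ *doubled* if $s\le i\le s+lw$ for some $s\in S$. This $s$ is unique because $S$ is separated. A doubled position carries two nodes, $(i,0)$ and $(i,1)$, with weights $1-\lambda_s$ and $\lambda_s$. Every other position carries one node of weight one. At layer zero, the two nodes at $s$ hold the embeddings of $x_s$ and $x'_s$, and all other nodes hold the embeddings of $(\mathbf q,x)$.

A node at position $i$ of layer $l$ takes its local inputs from positions $j\in[i-w,i]$ of layer $l-1$. If $j$ is doubled there by $s$, then $i$ is doubled at layer $l$ by the same $s$. In that case node $(i,b)$ reads node $(j,b)$. The attention query is the local input at $j=i$. Both attention sums run over all nodes of layer $l-1$ at positions $j\le i$, and each term is multiplied by the weight of its node.

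Position $m$ is never doubled. Let $G$ be the log-softmax output for $v$ at its top node. For $\lambda\in[0,1]^S$ all weights are nonnegative and all states are real, which gives property 2. For $\lambda=\mathbf 1_U$, a node of weight one uses only nodes of weight one. These nodes carry out the ordinary forward pass on $x^U$, which gives property 1.

**Complex weights.** We show by induction on $l$ that, for small enough $r$, each state at position $i$ is holomorphic and moves by at most $K_le_i(\zeta)$ between $\lambda$ and $\lambda+\zeta$. We may take $K_0=0$. Suppose the claim holds at layer $l-1$, and decrease $r$ so that $K_{l-1}r<1/W$. All inputs to layer $l$ then lie in the tube.

Fix a node at position $i$ and a head. Let $N$ and $Z$ be its attention numerator and denominator, each divided by $n_i$. A superscript $\circ$ denotes the value at $\lambda$. On the tube, $e^{\mathsf s}$ and $e^{\mathsf s}\mathsf v$ are bounded by $We^W$ and are $2W^2e^W$-Lipschitz. The node weights change by at most $2(R+1)\sum_{s\le i}|\zeta_s|$ in total.

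Change the states first, keeping the real weights, and then change the weights. By (1),
$$
\max\{\|N-N^\circ\|,\,|Z-Z^\circ|\}\le K'e_i,
\qquad K'=8W^2e^WK_{l-1}+2(R+1)We^W .
$$
Also $Z^\circ\ge e^{-W}$ and $\|N^\circ/Z^\circ\|\le W$. Decrease $r$ so that $K'r\le e^{-W}/2$. Then $|Z|\ge e^{-W}/2$, so $N/Z$ is holomorphic and
$$
\|N/Z-N^\circ/Z^\circ\|\le2e^W(1+W)K'e_i .
$$
The same bound holds for $\mathbf a_i$, because $\sum_\nu|\omega_\nu|\le1$. Decrease $r$ again so that $\mathbf a_i$ stays in the tube. Regularity of $\Phi$ and (1) complete the induction, with
$$K_l=W\max\{2e^W(1+W)K',\ (w+1)K_{l-1}\}.$$

Finally, let $K=\max\{1,5WK_L\}$ and require $r\le1/K$. Each output logit moves by at most $d=WK_Le_m\le1/5$. The softmax normalizer is therefore multiplied by a number within $2d$ of one. Its principal logarithm is holomorphic and moves by at most $4d$. Hence $G$ moves by at most $5d$, which is property 3. ∎

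**Lemma 2 (Influence and stability).** If $x,x'\in\mathcal Y^m$ differ only at position $s$, then
$$
|\log\pi(v|\mathbf q,x)-\log\pi(v|\mathbf q,x')|\le Ks^{-1/3}m^{-2/3}+4W\,\mathbf 1\{m-s\le R\}.
$$
Consequently, $\pi$ is $\Lambda$-stable with $\Lambda=\max\{2W+\log A,\ 18K^2+32W^2(R+1)^2\}$.

*Proof.* If $m-s\le R$, use the general bound $4W$. Otherwise, apply Lemma 1 with $S=\{s\}$ along a fine subdivision of $[0,1]$.

Now let two responses differ on a set $S$ of size $j$, and change their tokens one at a time. We have
$$
\sum_{m\ge1}\Big(m^{-2/3}\sum_{s\in S,\,s\le m}s^{-1/3}\Big)^2\le\frac94\sum_{m\ge1}\Big(\frac{\min\{j,m\}}m\Big)^{4/3}\le9j,
$$
and $\sum_m|S\cap[m-R,m]|^2\le(R+1)^2j$. The claim follows from $(a+b)^2\le2a^2+2b^2$. ∎

### A.3 Interactions of Every Order

Fix two smooth transformers and a token $v$. Define
$$
F(x)=\log\frac{\pi(v|\mathbf q,x)}{\pi'(v|\mathbf q,x)},
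\qquad
\partial_SF(x)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}F(x^U),
$$
and put $M=4W+2$.

**Lemma 3 (Summable interactions).** Let $\rho=\min\{r/(12e),\,1/(4R+4)\}$. For $\gamma\in(0,1]$, let $I=\{s:\gamma m<s\le m-R-1\}$. There are numbers $B_S$, independent of $x$ and $x'$, such that
$$
|\partial_SF(x)|\le B_S\quad(S\subseteq I),
\qquad
\sum_{S\subseteq I}\rho^{|S|}B_S\le\frac{4M}\gamma .
$$

*Proof.* First let $S$ be separated. Let $j_a=|S\cap[2^a,2^{a+1})|$, and give each $s$ in this dyadic block the radius $r_s=r2^a/(3j_a)$. If $|\zeta_s|\le r_s$ for all $s$, then for $i\in[2^a,2^{a+1})$,
$$
e_i(\zeta)\le\frac r3\,2^{-2a/3}\sum_{a'\le a}2^{2a'/3}\le\frac{r}{3(1-2^{-2/3})}<r .
$$
The difference of the two extensions from Lemma 1 is thus bounded by $M$ on the polydisc with these radii around any $\lambda\in[0,1]^S$. The quantity $\partial_SF(x)$ is the integral of its mixed derivative over $[0,1]^S$. Cauchy's estimate gives
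$$
|\partial_SF(x)|\le Mb_S,\qquad b_S=\prod_a\Big(\frac{3j_a}{r2^a}\Big)^{j_a}.
$$

For general $S$, split $S$ into maximal clusters whose consecutive elements differ by at most $R$. The set $S^\circ$ of first elements of the clusters is separated. The difference $\partial_SF$ is a signed sum of $2^{|S\setminus S^\circ|}$ values of $\partial_{S^\circ}F$. We may therefore take $B_S=M2^{|S\setminus S^\circ|}b_{S^\circ}$.

Given its first element, a cluster with $j$ further elements can be chosen in at most $R^j$ ways, and $\sum_j(2\rho R)^j\le2$. Hence
$$
\sum_{S\subseteq I}\rho^{|S|}B_S
\le M\sum_{S^\circ\subseteq I}(2\rho)^{|S^\circ|}b_{S^\circ}
\le M\prod_a\sum_{j\ge0}\binom{2^a}{j}\Big(\frac{6\rho j}{r2^a}\Big)^j
\le M\prod_a\sum_{j\ge0}\Big(\frac{6e\rho}r\Big)^j .
$$
The product runs over the dyadic blocks that meet $I$. There are at most $\log_2(1/\gamma)+2$ of them, and each factor is at most two. ∎

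### A.4 Editing a Sampled Prefix

**Lemma 4 (Few edits are covered).** Let $X$ be the first $m\le T$ tokens drawn from a $\Lambda$-stable $\mu$, and put $\Gamma=e^{2\Lambda}$. For fixed $x'$, $U\subseteq[m]$, and $E\subseteq\mathcal Y^m$,
$$
\Pr[X^U\in E]\le\Gamma^{|U|}\sqrt{\Pr[X\in E]} .
$$

*Proof.* Let $j=|U|$, and let $z$ range over the strings that agree with $x'$ on $U$. For $a\in\mathcal Y^U$, let $z[a]$ be $z$ with its tokens in $U$ set to $a$. By Cauchy–Schwarz,
$$
\Pr[X^U\in E]=\sum_a\sum_{z\in E}\mu(z[a])
\le\sqrt{\Pr[X\in E]}\ \sum_a\Big(\sum_z\frac{\mu(z[a])^2}{\mu(z)}\Big)^{1/2}.
$$

Fix $a$. Let $p_t$ and $p_t'$ be the next-token distributions after $z_{<t}$ and $z[a]_{<t}$, and let $d_t=\max_v|\log(p_t'(v)/p_t(v))|$. Under $p_t$, the ratio $\varrho=p_t'/p_t$ has mean one and satisfies $(e^{d_t}-\varrho)(\varrho-e^{-d_t})\ge0$. Therefore
$$
Z_t:=\sum_v\frac{p_t'(v)^2}{p_t(v)}\le2\cosh d_t-1\le e^{d_t^2}.
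$$
By stability, $\prod_{t\notin U}Z_t\le e^{\Lambda j}$ for every $z$. Each position in $U$ contributes at most $e^\Lambda$ to $\mu(z[a])^2/\mu(z)$. Thus
$$
\frac{\mu(z[a])^2}{\mu(z)}\le e^{2\Lambda j}\prod_{t\notin U}\frac{p_t'(z_t)^2}{p_t(z_t)Z_t}.
$$
The last product is an autoregressive probability distribution on the free tokens of $z$, so it sums to one. There are $A^j\le e^{\Lambda j}$ choices of $a$, and the lemma follows. ∎

### A.5 Proof of Theorem 1

Let $\eta=\Pr_\mu[\Delta(\mathbf y)>\tau]$ and $\beta=\eta+\tau^{1/\log T}$. We may assume $\beta\le1$, since $\Delta\le4W$ always holds. Fix a target prefix $x'\in\mathcal Y^m$ with $m<T$, and a next token $v$. It suffices to bound $|F(x')|$.

Let $X$ be the first $m$ tokens drawn from $\mu$, and let $E=\{x:|F(x)|>\tau\}$. The token $v$ follows any prefix with probability at least $e^{-\Lambda}$, so $\Pr[X\in E]\le e^\Lambda\eta$.

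Fix $\gamma\in(0,1]$ and take $I$ as in Lemma 3. Let $V$ consist of the last $\min\{m,R+1\}$ positions. Lemma 4 gives
$$
\Pr[X^{V\cup U}\in E]\le\Gamma^{R+2+|U|}\sqrt\eta\qquad(U\subseteq I).\tag{2}
$$

**The interpolating polynomial.** Define
$$
P(z)=\sum_{U\subseteq I}z^{|U|}(1-z)^{|I\setminus U|}F(X^{V\cup U}).
$$
The string $X^{V\cup I}$ can differ from $x'$ only at positions $s\le\min\{\gamma m,\,m-R-1\}$. Applying Lemma 2 to both transformers gives
$$
|P(1)-F(x')|\le3K\gamma^{2/3}.\tag{3}
$$
For $\lambda\in[0,1]$, multilinear expansion gives
$$
P(\lambda+\zeta)=\sum_{S\subseteq I}\zeta^{|S|}\,\mathbb E_U\big[\partial_SF(X^{V\cup U})\big],\tag{4}
$$
where $U$ contains each element of $I\setminus S$ independently with probability $\lambda$. By Lemma 3, for every realization of $X$, we have $|P|\le B:=4M/\gamma$ at all points within distance $\rho$ of $[0,1]$.

**Smallness near zero.** Put $\rho_1=\rho/(4+4\Gamma)$. By (4) with $\lambda=0$,
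$$
\max_{|z|\le\rho_1}|P(z)|\le Y:=\sum_{S\subseteq I}\rho_1^{|S|}\,|\partial_SF(X^V)| .
$$
Let $k=\lfloor\log(1/\tau)/(2\log T)\rfloor$. At most $T^k$ sets have $|S|\le k$. For such a set, $|\partial_SF(X^V)|\le2^{|S|}\tau$ unless $X^{V\cup U}\in E$ for some $U\subseteq S$. By (2), this exception has probability at most $\Gamma^{R+2}(1+\Gamma)^{|S|}\sqrt\eta$.

Use the bound $B_S$ on the exception, and also for all $|S|>k$. Since $2\rho_1\le1$, $(1+\Gamma)\rho_1\le\rho$, and $\rho_1\le\rho/e$, we obtain
$$
\mathbb EY\le T^k\tau+B\Gamma^{R+2}\sqrt\eta+Be^{-(k+1)}\le3B\Gamma^{R+2}\sqrt\beta .
$$
The last step uses that $T^k\tau\le\sqrt\tau$ and $e^{-(k+1)}$ are both at most $\tau^{1/(2\log T)}$. Fix a realization of $X$ with $Y\le\mathbb EY$.

**Propagation to one.** Hadamard's three-circles theorem states that the logarithm of the maximum modulus of a holomorphic function on concentric circles is convex in the logarithm of the radius.

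Apply it to $P/B$ at the origin with radii $\rho_1,\rho/4,\rho$. A bound $\vartheta$ on the inner disc becomes $\vartheta^{\theta_0}$ on the middle disc, where $\theta_0=\log4/\log(4+4\Gamma)$.

Next apply it with radii $\rho/4,\rho/2,\rho$ around points of $[0,1]$. Each application takes the square root of the bound and lets the center of the inner disc advance by $\rho/4$. With $\theta=\theta_02^{-\lceil4/\rho\rceil}$, we obtain
$$
|P(1)|\le B\big(3\Gamma^{R+2}\sqrt\beta\big)^\theta .
$$
Together with (3), this gives
$$
|F(x')|\le3K\gamma^{2/3}+12M\Gamma^{R+2}\beta^{\theta/2}/\gamma .
$$
Take $\gamma=\beta^{3\theta/10}$. The theorem follows with $c_0=\theta/5$ and $C_0=3K+12M\Gamma^{R+2}$. ∎

### A.6 Proof of Theorem 2 and Its Corollaries

The two supermartingale steps below are standard, and Li et al. (2026) use them in the same way. Put
$$\iota=\log\frac{2|\Pi|}{\alpha},\qquad \beta=\frac14\Big(\frac{\epsilon}{C_0}\Big)^{1/c_0},\qquad \tau=\beta^{\log T}.$$

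**Error on the buffer.** Let $D_{i,t}(\pi)=\log(\pi/\pi^*)(y_{i,t}|\mathbf x_{i,<t})$ and $Q(\pi)=\sum_{i,t}D_{i,t}(\pi)^2$. For $\sigma>0$, conditional sub-Gaussianity gives
$$\mathbb E\exp\Big(\frac1{2\sigma^2}\sum_{i,t}D_{i,t}\xi_{i,t}-\frac{Q}{8\sigma^2}\Big)\le1 .$$
By Markov's inequality and a union bound, with probability at least $1-\alpha/2$, every $\pi\in\Pi$ satisfies $2\sum D_{i,t}\xi_{i,t}\le Q/2+4\sigma^2\iota$. This inequality is trivial for $\sigma=0$.

Optimality of $\widehat\pi$ gives $Q(\widehat\pi)\le2\sum D_{i,t}(\widehat\pi)(\xi_{i,t}+b_{i,t})$. Since $2Db\le D^2/4+4\delta^2$,
$$
Q(\widehat\pi)\le16\sigma^2\iota+16nT\delta^2 .
$$

**Error on fresh samples.** Define $\Delta$ for the pair $(\pi,\pi^*)$. Let $J_i(\pi)$ indicate that $\Delta(\mathbf y_i)>\tau$ for the query $\mathbf q_i$. Its conditional mean given earlier rollouts is
$$\eta_i(\pi)=\Pr_{\mathbf q\sim\mathcal D,\ \mathbf y\sim\mu_i}[\Delta(\mathbf y)>\tau].$$
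The conditional mean of $e^{-J_i}$ is at most $e^{-\eta_i/2}$. Hence, with probability at least $1-\alpha/2$, every $\pi\in\Pi$ satisfies $\sum_i\eta_i\le2\sum_iJ_i+2\iota$.

Also $\sum_iJ_i\le Q/\tau^2$. On the intersection of the two events, some index $i$ therefore satisfies
$$
\eta_i(\widehat\pi)\le\frac{32\sigma^2\iota}{n\tau^2}+\frac{32T\delta^2}{\tau^2}+\frac{2\iota}n .\tag{5}
$$

Choose $C_1$, depending only on $C_0$ and $c_0$, so that $\beta\ge\epsilon^{C_1}$. Put $H=T^{\log(1/\epsilon)}$. Then $H\ge1/\epsilon\ge2$, $H^2\ge T$, and $\tau\ge H^{-C_1}$. With $C=3C_1+7$, the hypotheses make each term in (5) at most $\beta$.

Apply Theorem 1 to each query with the sampler $\mu_i$, and then use Jensen's inequality:
$$
\mathrm{Err}(\widehat\pi)\le C_0\big(\eta_i(\widehat\pi)+\beta\big)^{c_0}\le C_0(4\beta)^{c_0}=\epsilon .
$$
∎

**Corollaries.** If the worst token error at a query is $e(\mathbf q)$, the sequence log-probabilities differ by at most $Te(\mathbf q)$. This bounds both KL divergences. It also bounds the difference between the logarithms of the success probabilities under any verifier, unless both probabilities vanish. The derivative of $1-(1-p)^k$ with respect to $\log p$ is $kp(1-p)^{k-1}\le1$. Averaging over queries proves Corollary 1.

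Corollary 2 is Theorem 2 with a single query and $\Lambda=\log A$. ∎

### A.7 Proof of Theorem 3

**The class.** Let $\mathcal Y=\{\pm1\}$, and let the query consist of $T$ blank symbols. For a key $\kappa\in\{\pm1\}^T$, put
$$
\chi_t=\frac{\sum_{s<t}\kappa_sy_s}{T+t-1}\in\Big[-\frac12,\frac12\Big],
\qquad
\psi(a)=\frac{1+a}{\sqrt{2+a^2}} .
$$
Define $\pi_{\kappa,g}(y|\mathbf x_{<t})\propto\exp\big(y\kappa_t\,\psi(g(\chi_t))\big)$. The class consists of $\pi_{\kappa,0}$ and $\pi_{\kappa,g}$ for all keys. In cases (a) and (b), we take
$$
g(\chi)=\sum_{\nu=0}^k\frac{(-1)^\nu2^{-k}\binom k\nu}{1+\nu\chi/(2k)}
=\frac{2^{-k}\,k!\,(\chi/2k)^k}{\prod_{\nu=1}^k\big(1+\nu\chi/(2k)\big)} .
$$
The equality is a partial fraction identity. Each factor in the denominator lies in $[3/4,5/4]$, and $(k/e)^k\le k!\le k^k$. Hence
$$
|g(\chi)|\le(|\chi|/3)^k\le1/6,
\qquad
g(\chi)\ge(\chi/14)^k\quad(\chi\ge0).\tag{6}
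$$

These policies are one-layer smooth transformers. Embed $o_s=\kappa_sy_s$, with $o_s=0$ for blanks, as a one-hot vector in $\mathbb R^3$, and append a zero coordinate. Head $\nu$ gives position $s$ the score $\log(1+\nu o_s/2k)$ and the value $(1+\nu o_s/2k)^{-1}$. Both are linear functions of $\mathrm{RMS}(h_s)$, with $\epsilon_0=1$ and absolutely bounded norm. The head outputs $(1+\nu\chi_t/2k)^{-1}$.

Combine the heads with $\omega_\nu=(-1)^\nu2^{-k}\binom k\nu$, and add the result to the fourth coordinate. The readout $y\kappa_t\langle\mathbf 1,\mathrm{RMS}(h)\rangle$ then gives $\pi_{\kappa,g}$. Setting $\omega=0$ gives $\pi_{\kappa,0}$.

In case (c), one uniform head computes $\chi_t$, and a ReLU unit computes $g(\chi)=\frac13(\chi-\frac1{32})_+$.

On $[-1/6,1/6]$ we have $\psi'(a)=(2-a)(2+a^2)^{-3/2}\in[1/2,1]$. On the same interval, $\tanh\psi\ge1/2$ and $(\tanh\circ\,\psi)'\ge1/4$.

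**The two teachers are far apart.** Fix $\kappa$. On the response $\mathbf y=\kappa$ we have $\chi_T\ge1/3$, so $g(\chi_T)\ge42^{-k}$ in all cases. The log-probability of the token $-\kappa_T$ is $-\log(1+e^{2\psi})$, whose slope in $\psi$ has magnitude at least one. The two teachers thus differ at this token by at least $42^{-k}/2$. No policy has $\mathrm{Err}<42^{-k}/4$ for both.

Under either teacher, the conditional mean of $\kappa_ty_t$ is at least $1/2$. By Azuma's inequality, with probability $1-o(1)$, all partial sums of $\kappa_ty_t$ lie within $T^{2/3}$ of the sums of their conditional means. On this event, $\chi_t\ge1/16$ for all $t>T/2+1$.

It follows that $g(\chi_t)\ge T^{-1/4}$ at these times. In cases (a) and (b) this uses (6) and $224^{-k}\ge T^{-1/4}$. In case (c) we have $g(\chi_t)\ge1/96$. Consider the statistic
$$\sum_{t>T/2+1}\big(\kappa_ty_t-\tanh\psi(0)\big).$$
With probability $1-o(1)$, it is at most $2T^{2/3}$ under $\pi_{\kappa,0}$ and at least $T^{3/4}/12-2T^{2/3}$ under $\pi_{\kappa,g}$.

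For large $T$, the two teachers therefore have total variation distance at least $0.9$. Any policy is at distance at least $0.45$ from one of them. By Pinsker's inequality, its KL divergence to that teacher exceeds $0.4$.

**One batch cannot tell them apart.** Draw $\kappa$ uniformly, and choose between $\pi_{\kappa,0}$ and $\pi_{\kappa,g}$ by a fair coin. Reveal $\kappa$ after the responses have been chosen. By the separation just proved, either guarantee in the theorem would identify the coin with probability at least $2/3$.

Along each chosen response, the products $\kappa_sy_s$ are independent uniform signs. Hoeffding's maximal inequality gives $|\chi_t|\le T^{-1/4}$ at all queried prefixes, except with probability $2ne^{-\sqrt T/2}=o(1)$. Work on this event. In cases (a) and (b), inequality (6) shows that the two teachers' log-probabilities differ by at most $2T^{-k/4}$ at every queried prefix.

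- In case (a), let the errors replace the labels of $\pi_{\kappa,g}$ by those of $\pi_{\kappa,0}$ whenever $|\chi_t|\le T^{-1/4}$. The observations then coincide.
- In case (b), the two Gaussian label distributions have KL divergence at most $4nT^{1-k/2}\le0.04$. Their total variation distance is therefore below $0.15$.
- In case (c), $g$ vanishes at every queried prefix, so the exact labels coincide.

In every case the coin can be identified with probability at most $0.575+o(1)<2/3$. This contradiction proves the theorem. ∎

### A.8 Covering-Number Interpretation

For an infinite class of smooth transformers, run Algorithm 1 over a subset $\Pi$ that is a $\delta/2$-net for the uniform distance between log-probabilities. Suppose the labels have error at most $\delta/2$. Then Assumption 1 holds with $\pi^*$ the net point nearest to the teacher, and the final error to the teacher increases by at most $\delta/2$.

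If the log-probabilities are $O(1)$-Lipschitz in $d$ bounded parameters, one can take $\log|\Pi|=O(d\log(d/\delta))$. For $\sigma=0$ and constant confidence, Theorem 2 then uses $d\log(dT)\cdot\mathrm{poly}(1/\epsilon)$ rollouts.
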